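# The Cost of Finding the Stackelberg Reward: Tight Bounds for Hard and Soft Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg reward shaping (SRS) steers a KL-regularized language model with a reward in $[0,B]$. The optimal reward is a threshold on user utility, which SRS estimates from samples of the base policy. We determine how far this procedure can be improved in the worst case over unknown base policies. We assume utilities in $[0,1]$ and a follower that best responds exactly with KL coefficient $\beta$.

As $B/\beta\to\infty$, the minimax regret with $o(e^{B/\beta})$ base samples tends to $1/e$, a value achievable with no samples at all. The leader can instead align the model to trial rewards and sample the resulting policies. Suppose each trial returns $M\ge\varepsilon^{-2-\gamma}$ samples for a fixed $\gamma>0$, and let $L=B/(\beta\ln M)$. As $\varepsilon\to0$ and $L\to\infty$, the number of adaptive trials necessary and sufficient for regret $\varepsilon$ is of order
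$$
\min\left\{L,\ \frac{\ln(1/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\ln L\big)}\right\},
$$
with leading constant $1$ when $\ln L=o(\ln(1/\varepsilon))$. The lower bound allows arbitrary randomized rewards in $[0,B]$. The upper bound uses only the hard and sigmoid thresholds of SRS. Hard thresholds alone need order $\min\{L,\ln(1/\varepsilon)\}$ trials.

## 1 Introduction

A language model aligned under KL regularization retains some of the bias of its base policy. The user's own utility is therefore not always the best reward to give it. Wang et al. (2026) model the choice of reward as a Stackelberg game. A reward provider (the **leader**) picks a reward in $[0,B]$, and the model (the **follower**) tilts its base policy accordingly. They prove that a hard threshold on user utility is optimal. Their method, SRS, estimates this threshold from base samples and then smooths it with a sigmoid for robustness.

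Their analysis does not bound the cost of finding the threshold. A bounded reward can multiply the odds of a response by $e^{B/\beta}$, so the optimum may depend on responses that base samples never reveal. The leader can uncover these responses by aligning the model to a trial reward and sampling the result. Since each trial takes an alignment run, we ask:

<center><i>How many alignment runs are needed to find a near-optimal reward, and which rewards should be tried?</i></center>

We answer this question for utilities in $[0,1]$, an exactly best-responding follower, and a worst-case base policy accessed through samples. There are three contributions. (1) For large $B/\beta$, order $e^{B/\beta}$ base samples are needed to improve on a sample-free rule by any constant (Section 3). (2) With at least $\varepsilon^{-2-\gamma}$ samples per trial, we prove matching asymptotic bounds on the number of trials. For $M=\lceil\varepsilon^{-2-\gamma}\rceil$, the worst case over small $\varepsilon$ is of order $\sqrt{(B/\beta)/\ln(B/\beta)}$, and we find its leading constant (Section 4.2). (3) Hard thresholds need order $\sqrt{B/\beta}$ trials in the same setting, while adding the sigmoid rewards of SRS attains the optimum (Sections 4.2 and 4.4).

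## 2 Related Work

**Reward Shaping and Sampling Limits in Alignment.** The game, the threshold characterization and the sigmoid family are due to Wang et al. (2026). Their threshold is an expectile in the sense of Newey and Powell (1987). Huang et al. (2025) and Sriraman and Block (2026) prove coverage-based lower bounds for methods that select among base samples. Those bounds do not apply to a leader, who can promote responses it has never sampled. Ji et al. (2026) give sample bounds for KL-regularized bandits, where the unknown is the reward. Here the utility is known and the base policy is not.

**Assortment Optimization.** The leader's problem is closely related to assortment optimization under the multinomial logit model, where a revenue threshold is optimal (Talluri and van Ryzin, 2004). Chen et al. (2018) locate that threshold by comparing a candidate with the revenue it produces. We use their comparison, which gives an $O(\ln(1/\varepsilon))$ bound in our setting. We show when graded rewards can beat it. Dong et al. (2020) bound assortment switches under cumulative regret, in terms of the number of items and the horizon. Our bounds concern the final reward and do not depend on the number of responses.

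**Techniques.** The log-uniform threshold and the constant $1/e$ come from prior-free pricing (Bergemann and Schlag, 2008). Theorem 1 adds that neither graded rewards nor $o(e^{B/\beta})$ samples beat this constant. Our climbing routine combines the rising levels of adaptive multilevel splitting (Cérou and Guyader, 2007) with an iteration in the spirit of Dinkelbach (1967). Revealing a hidden instance one level at a time is a standard way to bound adaptivity (Nemirovski, 1994). To our knowledge, the hard instances, the sigmoid search and the resulting rates are new.

## 3 Limitation of Shaping from Base Samples

**Notation:** We fix a prompt and suppress it. The response set $Y$ is finite. The leader knows $Y$ and the user utility $u:Y\to[0,1]$, but not the base policy $P$. Put $\lambda=B/\beta$ and $k=e^\lambda$. We measure rewards in units of $\beta$, so a reward is a map $r:Y\to[0,\lambda]$. The sigmoid is $\sigma(z)=1/(1+e^{-z})$.

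### 3.1 Stackelberg Reward Shaping

The follower's best response and the user's expected utility are
$$
\rho_r(y)=\frac{P(y)e^{r(y)}}{Z(r)},\qquad Z(r)=\mathbb E_P\,e^{r},\qquad U(r)=\mathbb E_{\rho_r}u .
$$
The *hard threshold* at $t\in\mathbb R$ is $r_t=\lambda\mathbf 1\{u>t\}$, and we write $Z_t=Z(r_t)$. Our lower bounds also allow any reward at ties $u=t$. A *soft threshold* is a reward $\lambda\sigma(\alpha(u-m))$ with $\alpha>0$ and $m\in\mathbb R$. Define
$$
F(t)=k\,\mathbb E_P(u-t)_+-\mathbb E_P(t-u)_+ .
$$
We use the characterization of Wang et al. (2026) in the following form.

**Lemma 1.** *$F$ has a unique root $m^*$, and $F(t)=\int_t^{m^*}Z_v\,dv$. Every reward satisfies $U(r)\le m^*$. Moreover, $U(r_t)\ge t$ if and only if $t\le m^*$.*

Thus $m^*$ is both the optimal threshold and the optimal utility. The *regret* of $r$ is $m^*-U(r)$, and $r$ is *$\varepsilon$-optimal* if its regret is at most $\varepsilon$. SRS estimates $m^*$ by the root $\hat m$ of the empirical version of $F$, computed from $M$ base samples.

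### 3.2 What Base Samples Can Achieve

**Motivating example.** Let $\lambda=18$. Three responses have utilities $0$, $0.1$ and $1$, and the last two have base probabilities $10^{-3}$ and $10^{-6}$. Rewarding only the best response gives utility about $0.985$. With $M=10$, however, all samples have utility $0$ with probability about $0.99$. Then $\hat m=0$, and the hard threshold at $\hat m$ gives utility about $0.101$.

No other estimator or reward shape removes this difficulty. Let $\mathrm{Reg}(M,\lambda)$ be the smallest worst-case expected regret of a randomized leader that sees $M$ base samples and may output any reward.

**Theorem 1 (Base samples).**

*(a) If $\lambda\to\infty$ and $Me^{-\lambda}\to0$, then $\mathrm{Reg}(M,\lambda)\to1/e$.*

*(b) For every $\lambda$, a hard threshold drawn from the density $1/t$ on $[1/e,1]$ has expected regret at most $1/e$.*

*(c) If $M\ge12(e^\lambda+1)/\varepsilon^2$, then $r_{\hat m-\varepsilon/2}$ is $\varepsilon$-optimal with probability at least $2/3$.*

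Lemma 1 and Theorem 1 are proved in Appendix A.1. For small constant regret, the Monte Carlo estimator already uses the optimal order of base samples, and that order is exponential in $B/\beta$.

## 4 Stackelberg Reward Shaping with Trials

Section 4.1 defines the trial model and Section 4.2 states the main results. Sections 4.3 and 4.4 describe the hard instances and the matching algorithm.

### 4.1 Formulation

**Definition 1 (Trials).** In a *trial*, the leader chooses a reward $r$ and receives $M$ independent samples from $\rho_r$. Its choices may be adaptive and randomized. Let $R^*$ be the least number of trials with which, for every $Y,u,P$, it can output an $\varepsilon$-optimal reward with probability at least $2/3$. Define $R^{\rm SRS}$ in the same way with trials restricted to hard and soft thresholds, and $R^{\rm hard}$ with trials restricted to hard thresholds. The output reward is unrestricted in all three cases.

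Clearly $R^*\le R^{\rm SRS}\le R^{\rm hard}$. Sampling the base policy is the trial $r=r_1=0$.

From now on we fix $\gamma>0$ and assume
$$
M\ge\varepsilon^{-2-\gamma}.\tag{1}
$$
This is slightly more than the $\varepsilon^{-2}$ samples used to estimate a mean within $\varepsilon$. Implicit constants may depend on $\gamma$. Put
$$
D=\ln\frac1\varepsilon,\qquad L=\frac{\lambda}{\ln M},\qquad \Phi=\min\left\{L,\ \frac{D}{\ln(2+D/\ln L)}\right\}.
$$

### 4.2 Characterizing the Number of Trials

**Theorem 2 (Optimal number of trials).** *Assume (1), and let $\varepsilon\to0$ and $L\to\infty$ at any relative speed. Then $R^*$ and $R^{\rm SRS}$ are both $\Theta(\Phi)$. If also $\ln L=o(D)$, then both are $(1+o(1))\Phi$.*

**Theorem 3 (Hard thresholds).** *Assume (1), and let $\varepsilon\to0$ and $L\to\infty$. Then $R^{\rm hard}=\Theta(\min\{L,D\})$.*

For example, take $M=\lceil\varepsilon^{-3}\rceil$ and $\lambda=D^3$. Hard thresholds need $\Theta(D)$ trials, the order of bisection. With soft thresholds, $(1+o(1))D/\ln D$ trials suffice, and no other rewards do better. So although a hard threshold is the best reward to deploy, trying only hard thresholds is a suboptimal way to find it.

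**Corollary 1 (Dependence on the reward bound).** *Let $M=\lceil\varepsilon^{-2-\gamma}\rceil$, and let $\varepsilon_0=\varepsilon_0(\gamma)$ be sufficiently small. As $\lambda\to\infty$,*
$$
\sup_{\varepsilon\le\varepsilon_0}R^*\sim\sup_{\varepsilon\le\varepsilon_0}R^{\rm SRS}\sim\sqrt{\frac{2\lambda}{(2+\gamma)\ln\lambda}},\qquad \sup_{\varepsilon\le\varepsilon_0}R^{\rm hard}=\Theta(\sqrt\lambda).
$$

Appendix A.4 derives these results from Propositions 1 and 2 below. Appendix A.5 shows that the lower bounds persist when each sampled response comes with its base likelihood $P(y)$.

### 4.3 Hiding the Optimal Threshold

We write the position of the best supported response as $K$ random digits in base $b$. The base policy has $K$ layers, each much rarer than the one before. Layer $j$ depends only on the first $j$ digits.

To see past layer $j$, a reward must rise steeply at the location given by digit $j$. It must also be close to its cap there, since otherwise a common response of utility zero dominates the samples. The remaining range leaves room for only a few steep rises. A typical trial therefore reveals a single digit.

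**Proposition 1 (Lower bounds).** *Assume (1), and put $\Delta=\ln(100M\ln M)$. Let $b\ge40$ and $K\ge2$ be integers with $b^K\le1/(10\varepsilon)$.*

*(a) If $0<\kappa\le1/2$ and $K\Delta e^{2\kappa K}\le\lambda$, then $R^*>\big(1-\frac{10}{\kappa b}\big)K-1$.*

*(b) If $2K\Delta\le\lambda$, then $R^{\rm hard}>\frac34K-1$.*

The proof is in Appendix A.2.

### 4.4 Computing the Threshold with Soft Trials

Let $\eta=\sqrt{\ln M/M}$, and let $\hat U$ denote the average utility observed in a trial. To *test* a point $t$, run a trial with $r_t$. The test *passes* if $\hat U\ge t-\eta$. When $|\hat U-U(r_t)|\le\eta$, Lemma 1 gives
$$
\text{pass}\ \Rightarrow\ t\le m^*+2\eta,\qquad\text{fail}\ \Rightarrow\ t>m^*.\tag{2}
$$
Bisection uses only these tests. A second routine, *climbing*, repeatedly raises a hard threshold to the largest utility observed (Lemma 3).

Our algorithm keeps a search interval $[a,a+\ell]$ and a *headroom* $d\in(0,\lambda/2]$. Define $z_d\ge0$ by $\lambda\sigma(z_d)=\lambda-d$, and let
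$$
g_{a,\ell,d}(u)=\lambda\,\sigma\!\left(z_d+\frac{u-a}{\ell}\right).
$$
This is the soft threshold with $\alpha=1/\ell$ that lies $d$ below the cap at $a$. A trial with this reward makes one of two kinds of progress. Either its mean locates $m^*$ within about $\ell/s$, or it certifies that the tail of $P$ is thin enough to reduce the headroom. To save tests, the algorithm checks which case occurred only once per $T$ soft trials.

**Algorithm 1 (Soft threshold search).** The parameters are a real $s\ge2$ and an integer $T\ge1$.

1. Set $(a,\ell,d)=(0,1,\lambda/2)$ and $d_0=200s\ln M$.
2. While $\ell>\varepsilon/2$ and $d\ge d_0$:
   - Put $a_0=a$ and $\ell_i=\ell s^{-i}$. Let $T'$ be the smaller of $T$ and the first $i$ with $\ell_i\le\varepsilon/2$.
   - For $i=1,\dots,T'$, run a trial with $g_{a_{i-1},\ell_{i-1},d}$ and set $a_i=\max\{a_{i-1},\hat U+\eta\}$.
   - Test $a_{T'}+\ell_{T'}$.
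   - *Narrowing.* If this test fails, set $(a,\ell)=(a_{T'},\ell_{T'})$.
   - *Reduction.* Otherwise, also test $a_i+\ell_i$ for $1\le i<T'$. Take the first $i\in\{1,\dots,T'\}$ whose test passed, and set $(a,\ell,d)=\big(a_i+\ell_i,\ \ell_{i-1},\ (1-\frac1{400s})d\big)$.
3. If $\ell>\varepsilon/2$, replace $a$ by the result of climbing from $a$.
4. Output $r_{a-2\eta}$.

**Proposition 2 (Upper bounds).** *Assume (1) and $\varepsilon\le\varepsilon_0(\gamma)$.*

*(a) $R^{\rm hard}\le\min\big\{\lceil\log_2(2/\varepsilon)\rceil,\ \lambda/\ln(M/\ln M)+O(1)\big\}$.*

*(b) If $L\ge e$ and $2\le s\le1/(8\varepsilon)$, then for every integer $T\ge1$,*
$$
R^{\rm SRS}\le\Big(1+\frac1T\Big)\frac D{\ln s}+O(Ts\ln L).
$$

The proof is in Appendix A.3.

## 5 Future Work

Our results are worst-case and asymptotic, and we have not evaluated Algorithm 1 on language models. They do not cover token-level approximations of the follower, or leaders that can query next-token distributions at chosen prefixes. The leading constant of $R^*$ when $\ln L$ and $D$ have the same order is also open.

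## 6 Conclusion

For bounded utilities and an exact follower, finding the Stackelberg reward from base samples has worst-case cost exponential in $B/\beta$. Trials remove this cost. Under the sample condition (1), Theorem 2 determines how many are needed. The hard and soft thresholds of SRS together attain this number, while hard thresholds alone can fall short of it by an unbounded factor.

## Appendix A: Omitted Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The function $F$ is continuous and piecewise linear, with right derivative $-kP(u>t)-P(u\le t)=-Z_t\le-1$. This gives the unique root and the integral formula. Since $1\le e^r\le k$,
$$
Z(r)\big(U(r)-t\big)=\mathbb E_P\big[e^{r}(u-t)\big]\le F(t),
$$
with equality for $r=r_t$. Taking $t=m^*$ gives $U(r)\le m^*$, and the equality case gives the last claim. ∎

**Proof of Theorem 1.** *Part (b).* By Lemma 1, $\mathbb E\,U(r_t)\ge\mathbb E[t\,\mathbf 1\{t\le m^*\}]=(m^*-1/e)_+$.

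*Part (c).* The variable $\psi=k(u-m^*)_+-(m^*-u)_+$ has mean zero under $P$. Hence
$$
\mathbb E_P\psi^2\le k^2\,\mathbb E_P(u-m^*)_++\mathbb E_P(m^*-u)_+=(k+1)\,\mathbb E_P(m^*-u)_+\le k+1 .
$$
The empirical function $\hat F$ has slope at most $-1$, so $|\hat m-m^*|\le|\hat F(m^*)|$. It follows that
$$
\mathbb E(\hat m-m^*)^2\le(k+1)/M.\tag{3}
$$
By Chebyshev's inequality, $|\hat m-m^*|\le\varepsilon/2$ with probability at least $2/3$. Lemma 1 then gives the claim.

*Part (a).* By (b), only the lower bound remains. Fix $n$ and $H>1$. Take responses $0,\dots,n$ with $u_0=0$ and $u_i=e^{i/n-1}$ for $i\ge1$. Draw $v\in\{1,\dots,n\}$ with $\Pr(v\ge i)=u_1/u_i$. Then
$$
\mathbb E\,u_v-u_1=u_1(n-1)(1-e^{-1/n})\longrightarrow1/e\qquad(n\to\infty).\tag{4}
$$
Let $\Lambda_i=H^{n+2-i}$, and independently draw each $J_i$ uniformly from $[\Lambda_i,2\Lambda_i]$. The base policy has unnormalized weight $1$ on response $0$, weight $e^{J_i-\lambda}$ on each $1\le i\le v$, and weight zero elsewhere. Rewarding only $v$ shows that $m^*\ge u_v-2e^{-H}$ for large $\lambda$.

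Some sample differs from $0$ with probability at most $Mne^{2\Lambda_1-\lambda}=o(1)$. At a cost of $o(1)$ in expected utility, we may therefore replace the leader's output by its output on the all-zero sample. This reward $r$ is independent of $(J,v)$, and we condition on it.

Put $S_i=J_i-\lambda+r(i)-r(0)\le2\Lambda_i$. Then $\rho_r$ is proportional to $(1,e^{S_1},\dots,e^{S_v})$. With probability at least $1-6n/H$, we have $|S_i|>3\Lambda_{i+1}$ for all $1\le i\le n$.

Let $\tau$ be the first index with $S_\tau>0$, or $\infty$ if there is none. It is independent of $v$. On the event above there are two cases.

- If $\tau>v$, each response $i\ge1$ has probability at most $e^{-H}$.
- If $\tau\le v$, each $i>\tau$ has $S_i\le2\Lambda_{\tau+1}\le S_\tau-H$, and so has probability at most $e^{-H}$.

In both cases $U(r)\le u_\tau\mathbf 1\{\tau\le v\}+ne^{-H}$. Since $u_i\Pr(v\ge i)=u_1$ for every $i\ge1$, the expected regret is at least
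$$
\mathbb E\,u_v-u_1-(n+2)e^{-H}-6n/H-o(1).
$$
Let $\lambda\to\infty$, then $H\to\infty$, then $n\to\infty$, and use (4). ∎

### A.2 Proof of Proposition 1

**The instances.** Let $N=b^K$. The hypotheses give $e^\Delta\ge M\ge100N^2$ and $K\le\ln M$. The responses are $\bot$, with utility $0$, and $i\in\{0,\dots,N-1\}$, with utility $(i+1)/N$.

Draw digits $x_1,\dots,x_K$ independently and uniformly from $\{0,\dots,b-1\}$. Put $n_j=\sum_{l\le j}x_lb^{K-l}$, with $n_0=0$. We will choose numbers $J_j$ satisfying
$$
J_1\le\lambda,\qquad J_j\ge J_{j+1}+\Delta,\qquad J_K\ge\Delta.\tag{5}
$$
With $\theta_j=e^{J_j-\lambda}$, the base policy has unnormalized weight $1$ on $\bot$ and weight $\sum_j\theta_j\mathbf 1\{i\le n_j\}$ on $i$. The total weight is at most $1+2N\le3N$.

**Exposed digits.** For a reward $r$, let $W(t)=\sum_{0\le i\le\min\{t,N-1\}}e^{r(i)}$. The policy $\rho_r$ is a mixture of $\bot$, with weight $e^{r(\bot)}\ge1$, and $K$ layers. Layer $j$ has weight $\theta_jW(n_j)$ and draws $i\le n_j$ with probability proportional to $e^{r(i)}$. Let $\rho_r^{(j)}$ be the renormalized mixture of $\bot$ and layers $1,\dots,j$. It depends only on $r$ and $x_1,\dots,x_j$.

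Given $j<K$, the reward $r$ and the digits $x_1,\dots,x_{j-1}$, define
$$
V_c=\max\big\{1,\ \theta_jW(n_{j-1}+c\,b^{K-j})\big\},\qquad c=0,\dots,b .
$$
These satisfy
$$
1\le V_0\le\dots\le V_b\le Ne^{J_j}.\tag{6}
$$
Call a value $c<b$ *exposed* if $V_{c+1}>e^{J_j-J_{j+1}-\Delta}V_c$. If $x_j$ is not exposed, then
$$
\sum_{l>j}\theta_lW(n_l)\le2\theta_{j+1}W(n_j+b^{K-j})\le2e^{J_{j+1}-J_j}V_{x_j+1}\le2e^{-\Delta}V_{x_j}.
$$
The combined weight of $\bot$ and layer $j$ is at least $V_{x_j}$. In this case, therefore,
$$
\mathrm{TV}\big(\rho_r,\rho_r^{(j)}\big)\le2e^{-\Delta}.\tag{7}
$$

**The simulator.** Given a trial reward $r$, a simulator reads the unread digits in order. It stops at the first newly read $x_j$ with $j<K$ that is not exposed, and answers with samples from $\rho_r^{(j)}$. Once it has read $x_K$, it answers the current trial and all later trials exactly. At every moment, the unread digits are uniform and independent of the history.

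**Lemma 2.** *Suppose a leader succeeds with $R<K$ trials. Append one more trial that uses its output reward. Against the simulator, these $R+1$ trials cause $x_K$ to be read with probability greater than $2/5$.*

*Proof.* Rewarding only $n_K$ gives it weight at least $e^{J_K}$. Hence
$$
m^*\ge u(n_K)-3Ne^{-\Delta}\ge u(n_K)-\frac{3}{100N}.
$$
An $\varepsilon$-optimal reward thus has utility at least $u(n_K)-1/(5N)$. Every other supported response has utility at most $u(n_K)-1/N$, so such a reward gives $n_K$ probability at least $4/5$. Against the true follower, the first sample of the appended trial therefore equals $n_K$ with probability at least $8/15$.

By (7) and a coupling of the trials, switching to the simulator changes this probability by at most $2KMe^{-\Delta}\le1/50$. If $x_K$ remains unread, the sample equals $n_K$ with conditional probability at most $1/b$. So $x_K$ is read with probability at least $8/15-1/50-1/40>2/5$. ∎

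**Proof of Proposition 1(a).** Set $J_K=\Delta$ and $J_j=(J_{j+1}+\Delta)/(1-\kappa)$. Then $J_1\le K\Delta(1-\kappa)^{-K}\le K\Delta e^{2\kappa K}\le\lambda$, so (5) holds.

Each exposed value multiplies $V_c$ by more than $e^{\kappa J_j}$, while $V_b\le e^{2J_j}$ by (6). There are thus at most $2/\kappa$ exposed values. Each digit $x_j$ with $j<K$ is exposed, when read, with conditional probability at most $p=2/(\kappa b)$. The expected number of exposed digits read is at most $pK$.

Suppose a leader succeeds with $R\le(1-5p)K-1$ trials. Each unexposed digit ends the reading for its trial. Reaching $x_K$ within $R+1$ trials therefore requires at least $K-1-R\ge5pK$ exposed digits. By Markov's inequality this has probability at most $1/5$, contradicting Lemma 2. ∎

**Proof of Proposition 1(b).** Set $J_j=2(K-j+1)\Delta$, which satisfies (5). A value $c$ is now exposed when $V_{c+1}>e^\Delta V_c$.

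A hard threshold is nondecreasing in $i$ and takes at most three values, counting a tie. For such a reward, $e^{r(t)}\le W(t)\le Ne^{r(t)}$ for $0\le t<N$. Hence $V_{c+1}\le NV_c$ unless $r$ changes between the two corresponding positions. At most two values are exposed.

Suppose a leader succeeds with $R\le\frac34K-1$ hard trials. In expectation they read at most $2K/b\le K/20$ exposed digits. Reading $x_{K-1}$ during these trials requires at least $K-1-R\ge K/4$ exposed digits, so it has probability at most $1/5$.

Otherwise, $x_K$ is read only if $x_{K-1}$ is exposed in the appended trial. That trial's reward is arbitrary, but (6) gives $V_b\le Ne^{4\Delta}\le e^{5\Delta}$ at level $K-1$. So at most five values are exposed. In total, $x_K$ is read with probability at most $1/5+5/40<2/5$, contradicting Lemma 2. ∎

### A.3 Proof of Proposition 2

By (1), we can choose $\varepsilon_0$ and $\nu=\nu(\gamma)>0$ so that $8\eta\le\varepsilon M^{-\nu}$. Put $\xi=\ln M/M$. Call a trial with policy $\rho$ *typical* if the following two conditions hold.

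- For every nondecreasing $f$ on $[0,1]$ with $f(1)-f(0)\le1$, the sample mean of $f(u)$ is within $\eta$ of $\mathbb E_\rho f(u)$.
- The largest sampled utility $v$ satisfies $\rho(u>v)\le\xi$ and $\rho(u\ge v)\ge M^{-2}$.

The empirical distribution function of $M$ independent samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2M\eta^2}=2/M^2$ (Massart, 1990). Integrating over the level sets of $f$ gives the first condition. The two parts of the second condition fail with probabilities at most $(1-\xi)^M\le1/M$ and $M\cdot M^{-2}$.

Each routine below is stopped at its stated trial count. It is replaced by bisection if that count exceeds $\lceil\log_2(2/\varepsilon)\rceil$. Thus only $O(\ln M)$ trials are run, and all are typical with probability at least $2/3$ when $\varepsilon_0$ is small. We argue on this event, on which (2) holds.

Call $a$ *final* if $a-2\eta\le m^*\le a+\varepsilon/2$. By Lemma 1, $r_{a-2\eta}$ is then $\varepsilon$-optimal. By (2), bisection of $[0,1]$ finds a final point in $\lceil\log_2(2/\varepsilon)\rceil$ tests.

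**Lemma 3 (Climbing).** *Given $a\in[0,m^*+2\eta]$ and $A\ge\ln Z_a$, a final point can be found with $A/\ln(1/\xi)+O(1)$ hard trials.*

*Proof.* If $a\ge1$, it is final, so assume $a<1$.

*First stage.* Put $t_0=a$ and $j^*=\lceil A/\ln(1/\xi)\rceil$. Test $t_0,\dots,t_{j^*}$ in order, stopping at the first failure. Here $t_{j+1}=\max\{t_j,v_j\}$, where $v_j$ is the largest utility sampled in the test of $t_j$. If $t_0$ fails, it is final. Otherwise reset $a$ to the last point that passed, so that $a\le\min\{1,m^*+2\eta\}$. We claim that
$$
Z_a\le M^2Z_{m^*}.\tag{8}
$$
For each $j$,
$$
Z_{t_{j+1}}\le1+kP(u>t_{j+1})=1+Z_{t_j}\,\rho_{r_{t_j}}(u>t_{j+1})\le1+\xi Z_{t_j}.
$$
If all tests pass, then $Z_a\le2+\xi^{j^*}e^A\le3$, which gives (8). Otherwise some $t_{j+1}$ fails, so $a=t_j$ and $m^*<t_{j+1}$. If $t_{j+1}=a$, then $Z_{m^*}\ge Z_a$. If instead $t_{j+1}=v_j>a$, then
$$
Z_{m^*}\ge kP(u\ge v_j)=Z_a\,\rho_{r_a}(u\ge v_j)\ge Z_aM^{-2}.
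$$
This proves (8).

*Second stage.* Run a trial with $r_a$. For $t\in[a,1]$, define $f_t(u)=(u-t)/k$ if $a<u\le t$, and $f_t(u)=u-t$ otherwise. This function is nondecreasing, takes values in $[-t,1-t]$, and has mean $F(t)/Z_a$ under $\rho_{r_a}$. Its sample mean $G(t)$ is continuous in $t$, and $G(1)\le0$.

Take the smallest $t\in[a,1]$ with $G(t)\le\eta$. Then $F(t)\le2\eta Z_a$. Either $t=a$, or $G(t)=\eta$ and hence $F(t)\ge0$. In both cases $t\le m^*+2\eta$.

Test $t+\varepsilon/2$. If the test fails, $t$ is final. If it passes, then $a'=t+\varepsilon/4\le m^*$. Since $Z_v$ is nonincreasing in $v$,
$$
\frac\varepsilon4Z_{a'}\le\int_t^{m^*}Z_v\,dv=F(t)\le2\eta Z_a .
$$
Thus $Z_{m^*}\le Z_{a'}\le M^{-\nu}Z_a$. Repeat the second stage from $a'$. By (8), its test can pass at most $2/\nu$ times. ∎

**Proof of Proposition 2(a).** Use either bisection or Lemma 3 with $a=0$ and $A=\lambda$. ∎

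For part (b), call a triple $(a,\ell,d)$ *balanced* if
$$
\mathbb E_P\exp g_{a,\ell,d}\big(\min\{u,a\}\big)\le2e^d .
$$
Since $g_{a,\ell,d}(a)=\lambda-d$, a balanced triple satisfies
$$
Z_a\le1+kP(u>a)\le1+2e^{2d}.\tag{9}
$$

**Lemma 4 (Soft step).** *Let $(a,\ell,d)$ be balanced, with $a\ge0$ and $\ell\le1$. Let $s\ge2$ and $g=g_{a,\ell,d}$.*

*(i) If $a'\ge a$ and $0<\ell'\le\ell$, then $(a',\ell',d)$ is balanced.*

*(ii) Let $v\ge\max\{a,U(g)\}$ and $a'=v+\ell/s$. Suppose that $a'\le a+3\ell$ and $d\ge200s\ln(4s/\ell)$. Then $(a',\ell,d')$ is balanced for $d'=(1-\frac1{400s})d$.*

*Proof.* For (i), observe that $g(\min\{u,a\})=\lambda\sigma(z_d-(a-u)_+/\ell)$. This does not increase when $a$ increases or $\ell$ decreases.

For (ii), put $h=\ell/(2s)$ and $t=v+h$, so that $a'=t+h$. We first bound $Z(g)$ and then compare $g$ with the new sigmoid.

*The partition function.* We have $\rho_g(u\le t)\ge h$. This is trivial if $t\ge1$, and otherwise Markov's inequality gives $\rho_g(u\le t)\ge1-v/t\ge h$. For $u\le t$ we also have $g(u)\le g(\min\{u,a\})+g(t)-g(a)$. Therefore
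$$
Z(g)\le\frac1h\,\mathbb E_P\big[e^{g(u)}\mathbf 1\{u\le t\}\big]\le\frac2h\,e^{g(t)+2d-\lambda}.
$$
For $z\in[z_d,z_d+3]$, we have $\sigma'(z)=\sigma(z)\sigma(-z)\ge\frac12e^{-3}\sigma(-z_d)$. Since $\lambda\sigma(-z_d)=d$, the slope of $g$ on $[a,a+3\ell]$ is at least $d/(50\ell)$. Hence
$$
g(a')-g(t)\ge\frac d{100s}=4(d-d').\tag{10}
$$
The assumption on $d$ says that $\ln(2/h)\le2(d-d')$. Combining these bounds gives
$$
\ln Z(g)\le g(a')+2d'-\lambda.\tag{11}
$$

*The comparison.* Let $\tilde g=g_{a',\ell,d'}$. We claim that for all $u$,
$$
\tilde g(\min\{u,a'\})\le\max\big\{d',\ g(u)-g(a')+\lambda-d'\big\}.\tag{12}
$$
For $u\ge a'$, the left side is $\lambda-d'$, and the claim holds because $g$ is increasing.

For $u<a'$, put $\omega=(a'-u)/\ell$ and $z=z_d+(a'-a)/\ell$. By (10), $\lambda\sigma(z)=g(a')\ge\lambda-d'$, so $z\ge z_{d'}$. If $\omega\ge2z_{d'}$, then $\tilde g(u)\le\lambda\sigma(-z_{d'})=d'$.

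Otherwise the interval $[z_{d'}-\omega,z_{d'}]$ has a positive midpoint. The function $\sigma'$ is even and decreasing on $[0,\infty)$, so moving this interval to the right cannot increase the integral of $\sigma'$ over it. Thus
$$
\sigma(z)-\sigma(z-\omega)\le\sigma(z_{d'})-\sigma(z_{d'}-\omega).
$$
Multiplying by $\lambda$ gives $g(a')-g(u)\le\lambda-d'-\tilde g(u)$, which proves (12).

By (12) and then (11),
$$
\mathbb E_P\,e^{\tilde g(\min\{u,a'\})}\le e^{d'}+Z(g)\,e^{\lambda-d'-g(a')}\le2e^{d'}.\qquad∎
$$

**Proof of Proposition 2(b).** We show that Algorithm 1 maintains the invariant
$$
(a,\ell,d)\text{ is balanced}\qquad\text{and}\qquad a-2\eta\le m^*\le a+\ell .
$$
It holds initially, because $g_{0,1,\lambda/2}(0)=\lambda/2$ and $m^*\in[0,1]$.

Within an iteration, every $(a_i,\ell_i,d)$ is balanced by Lemma 4(i). Typicality and Lemma 1 give
$$
\max\big\{a_{i-1},\,U(g_{a_{i-1},\ell_{i-1},d})\big\}\le a_i\le m^*+2\eta .
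$$
A narrowing therefore preserves the invariant, by (2).

In a reduction at index $i$, we have $m^*\le a_{i-1}+\ell_{i-1}$. This follows from the invariant if $i=1$, and from the failed test at index $i-1$ otherwise. Since $\ell_{i-1}>\varepsilon/2\ge2\eta$,
$$
a_i+\ell_i\le m^*+2\eta+\ell_i\le a_{i-1}+3\ell_{i-1}.
$$
Also $4s/\ell_{i-1}\le8s/\varepsilon\le M$, so $d\ge d_0\ge200s\ln(4s/\ell_{i-1})$. Lemma 4(ii), applied to $(a_{i-1},\ell_{i-1},d)$ with $v=a_i$, shows that the new triple is balanced. The passed test gives the lower bound on $m^*$ in the invariant. The upper bound follows from $m^*\le a_{i-1}+\ell_{i-1}$.

When the loop ends, either $a$ is final or $d<d_0$. In the latter case, (9) lets us apply Lemma 3 with $A=2d_0+2$, at a cost of $O(s)$ trials.

It remains to count the trials in the loop. The length $\ell$ never increases. A narrowing costs $T'+1$ trials and divides $\ell$ by $s^{T'}$, and every narrowing except possibly the last has $T'=T$. Narrowings thus cost at most
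$$
(1+1/T)\lceil\log_s(2/\varepsilon)\rceil+1
$$
trials. A reduction costs at most $2T$ trials and multiplies $d$ by $1-\frac1{400s}$. Since $\lambda/(2d_0)\le L$, there are at most $1+400s\ln L$ reductions. Adding the three costs proves the claim. ∎

### A.4 Proofs of Theorems 2 and 3 and Corollary 1

Throughout, $\lambda/\Delta=(1-o(1))L$ as $\varepsilon\to0$.

**Proof of Theorem 2.** Put $q=D/\ln L$. Every sequence of parameters has a subsequence on which $q$ is bounded or tends to infinity, so it suffices to treat these two cases.

*Case 1: $q\le Q$ for a constant $Q\ge1$.* Here $L\ge e^{D/Q}$, so $\Phi=\Theta(D)$. Bisection gives the upper bound. For the lower bound, take $b=40$, $\kappa=1/2$ and $K=\lfloor D/(4Q)\rfloor$. Since $\ln40<4$, eventually $b^K\le1/(10\varepsilon)$. Also $Ke^K\le e^{2K}\le\sqrt L\le\lambda/\Delta$ eventually. Proposition 1(a) gives $R^*>K/2-1$.

*Case 2: $q\to\infty$.* Here $\Phi\sim\min\{L,D/\ln q\}\to\infty$. Proposition 2(a) gives $R^{\rm SRS}\le(1+o(1))L$. Proposition 2(b), with $T=\lceil\ln q\rceil$ and $s=q/\ln^3q$, gives
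$$
R^{\rm SRS}\le(1+o(1))\frac D{\ln q}+O\Big(\frac D{\ln^2q}\Big).
$$

For the lower bound, fix $\delta\in(0,1)$ and take
$$
K=\lfloor(1-\delta)\Phi\rfloor,\qquad b=\lceil q\ln^2q\rceil,\qquad\kappa=\frac1{q\ln q}.
$$
Then $K\ln b\le(1-\delta+o(1))D$, so eventually $b^K\le1/(10\varepsilon)$. Moreover, $\kappa K\le\ln L/\ln^2q$. We check the remaining hypothesis in two ranges.

- If $L\ge D^2$, then $K\le\sqrt L$, and so $Ke^{2\kappa K}\le L^{1/2+o(1)}$.
- If $L<D^2$, then $\ln L\le2\ln D$ and $q\ge D/(2\ln D)$. Hence $\kappa K\to0$ and $Ke^{2\kappa K}\le(1-\delta+o(1))L$.

In both ranges, eventually $Ke^{2\kappa K}\le\lambda/\Delta$. Since $\kappa b\to\infty$, Proposition 1(a) gives $R^*\ge(1-\delta-o(1))\Phi$. Let $\delta\to0$. ∎

**Proof of Theorem 3.** The upper bound is Proposition 2(a). For the lower bound, apply Proposition 1(b) with $b=40$ and $K=\lfloor\min\{L,D\}/4\rfloor$. ∎

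**Proof of Corollary 1.** Put
$$
D_0=\sqrt{\frac{\lambda\ln\lambda}{2(2+\gamma)}},\qquad R_0=\frac{\lambda}{(2+\gamma)D_0}=\frac{2D_0}{\ln\lambda}=\sqrt{\frac{2\lambda}{(2+\gamma)\ln\lambda}} .
$$
At $D=D_0$, both terms of $\Phi$ are $(1+o(1))R_0$, so Theorem 2 gives the lower bound. For the upper bound there are three ranges.

- If $D\ge D_0$, Proposition 2(a) gives at most $(1+o(1))R_0$ trials.
- If $\lambda^{1/3}\le D\le D_0$, Theorem 2 gives at most $(1+o(1))D/\ln(D/\ln\lambda)\le(1+o(1))R_0$ trials.
- If $D\le\lambda^{1/3}$, bisection uses $o(R_0)$ trials.

For hard thresholds, Proposition 2(a) gives $O(1+\min\{D,\lambda/D\})=O(\sqrt\lambda)$. Theorem 3 at $D=\sqrt\lambda$ gives the matching lower bound. ∎

### A.5 Base Likelihoods of Sampled Responses

We show that Theorem 1(a) and Proposition 1 still hold if each sample $y$ comes with $P(y)$.

Given a hard instance $P$ and an integer $Q$, enlarge the response set to $Y\times\{1,\dots,Q^3\}$, where $(y,j)$ has utility $u(y)$. Let $\bar P$ be the product of $P$ and the uniform distribution. The new base policy $P'$ is the empirical distribution of $Q$ independent draws from $\bar P$. We let $Q\to\infty$ with all other parameters fixed.

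With probability tending to one, the $Q$ draws are distinct, so every reported likelihood equals $1/Q$. By (3), the optimal utility for $P'$ converges in probability to that for $P$.

Any aligned policy can be sampled by drawing from the base policy and accepting with probability $e^{r-\lambda}$. The whole interaction, including one extra trial with the output reward, therefore uses an expected number of base draws that is bounded independently of $Q$. Until one of the $Q$ indices is selected twice, draws from $P'$ are distributed as independent draws from $\bar P$. So the interaction under $P'$ is within $o(1)$ in total variation of the interaction under $\bar P$ in which every likelihood is reported as $1/Q$.

Under $\bar P$, a trial with reward $r$ can be simulated from $P$. Run a trial with $\bar r(y)=\ln\big(Q^{-3}\sum_je^{r(y,j)}\big)\in[0,\lambda]$, and then draw $j$ with probability proportional to $e^{r(y,j)}$. If $r$ is a hard threshold, so is $\bar r$.

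The proof of Theorem 1(a) bounds the expected utility of a sample drawn under the output reward. Lemma 2 uses the probability that this sample is the best supported response, and its inequalities have positive slack. Both quantities change by $o(1)$, so both lower bounds carry over. ∎
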